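\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\indep}{\perp\!\!\!\perp}

\begin{document}

\title{Extremal tails of randomly permuted sums with given variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bernstein-type inequalities for the uniformly permuted sum of an $n\times n$ array, such as Albert's, involve both the variance of the sum and the largest entry of the array. This work asks how far one can go with the variance alone. Let $n$ exceed a universal constant, let $0<x\leq n/5$, and write $x^2/(n-1)=m+s$ with $m$ an integer and $0\leq s<1$. We prove that the sum exceeds its mean by $x$ standard deviations with probability at most
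$$\frac{b}{n(n-1)\cdots(n-m)},\qquad\mbox{where}\quad b=\frac{n-m}{1+(n-m-1)s}.$$
Explicit arrays attain this value whenever $b$ is an integer, and more than half of it otherwise. The bound fails for some $x$ close to $\sqrt3\,n/2$. The proof constructs a non-negative measure on the symmetric group whose first Fourier coefficients are prescribed exactly. We also show that the known second-moment condition for a permutation test of independence of level $\alpha\leq1/4$ to have second kind error rate at most $\beta<1/8$ is optimal up to a constant, despite its polynomial dependence on $\alpha$.
\end{abstract}

\section{Introduction and motivation}
\label{sct:intro}

Given real numbers $\{a_{i,j}\}_{1\leq i,j\leq n}$ and a uniform random permutation $\Pi_n$ of $\{1,\dots,n\}$, consider the permuted sum $Z_n=\sum_{i=1}^n a_{i,\Pi_n(i)}$. This article looks for the arrays that make a large deviation of $Z_n$ as likely as possible. Permuted sums are the basic statistics of permutation tests, and their natural scale was found by Hoeffding \cite{Hoe51}:
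\begin{equation}
\label{eq:var}
\Var(Z_n)=\frac1{n-1}\sum_{i,j=1}^n d_{i,j}^2,\qquad
d_{i,j}=a_{i,j}-\frac1n\sum_{k=1}^n a_{k,j}-\frac1n\sum_{l=1}^n a_{i,l}+\frac1{n^2}\sum_{k,l=1}^n a_{k,l}.
\end{equation}
He proved that $Z_n$ is asymptotically Gaussian when all the $d_{i,j}$ are negligible with respect to its standard deviation.

Non-asymptotic counterparts came much later. After a first result of Chatterjee \cite{Cha07} for non-negative arrays, Bercu, Delyon and Rio \cite{BDR15} obtained a Bernstein-type inequality by martingale methods. Albert derived one from Talagrand's inequality for random permutations, in the following form \cite[Corollary 2.2]{Alb19}.

\begin{thm}[Albert, 2019]
\label{thm:Albert}
If $|a_{i,j}|\leq M$ for all $i,j$ and $\sigma^2=\Var(Z_n)$, then for all $t>0$,
$$\PP\big(|Z_n-\E[Z_n]|\geq t\big)\leq16e^{1/16}\exp\left(-\frac{t^2}{256(\sigma^2+Mt)}\right).$$
\end{thm}

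Polaczyk \cite[Theorem 3.1]{Pol23} then proved a Bennett-type inequality, whose exponent is of order $(t/M)\ln(1+Mt/\sigma^2)$. He observed that the number of fixed points of $\Pi_n$ shows this exponent to be optimal up to constants. Another route goes through bounds on permanents, which compare the Laplace transform of $Z_n$ with that of an independent sum. The next result \cite[Corollary 1.14]{BC21} sharpens an inequality of Carlen, Lieb and Loss \cite{CLL06}, in which $p=2$.

\begin{thm}[Bristiel and Caputo, 2021]
\label{thm:BC}
Let $p=n\ln(n)/\ln(n!)$. For all non-negative functions $g_1,\dots,g_n$ on $\{1,\dots,n\}$,
$$\E\Big[\prod_{i=1}^n g_i(\Pi_n(i))\Big]\leq\prod_{i=1}^n\Big(\frac1n\sum_{j=1}^n g_i(j)^p\Big)^{1/p}.$$
\end{thm}

Our question comes from the statistical part of \cite{Alb19}. There, the critical value of a permutation test of level $\alpha$ is bounded in two ways. The Bernstein-type inequality gives a logarithmic dependence on $\alpha$, but requires a bound on the entries. An argument of Hoeffding \cite{Hoe52} needs only the variance, but costs a factor $\alpha^{-1/2}$, and is set aside for this reason. That argument amounts to Cantelli's inequality $\Psi_n(x)\leq1/(1+x^2)$ for the worst-case tail
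$$\Psi_n(x)=\max\ \PP\Big(Z_n-\E[Z_n]\geq x\sqrt{\Var(Z_n)}\Big),$$
where the maximum is over all $n\times n$ arrays with $\Var(Z_n)>0$. Thus $\Psi_n$ measures both how far Hoeffding's bound can be improved and what is left of Theorem \ref{thm:Albert} without $M$.

Cantelli's inequality ignores the structure of $Z_n$, and is far from the truth for large $x$. Indeed, a short computation from Theorem \ref{thm:BC}, given in Appendix \ref{sct:appBC}, yields
\begin{equation}
\label{eq:fromBC}
\Psi_n(x)\leq(e^2/n)^{x^2/(n-1)}\qquad(n\geq8).
\end{equation}
As we shall see, this is accurate on the logarithmic scale when $x^2/n$ is large. Our aim is the probability itself. For large $n$ and $x\leq n/5$, we find $\Psi_n(x)$ exactly on a grid whose number of points is of order $n^2$, and within a factor $2$ between these points. For instance, for large $n$,
\begin{equation}
\label{eq:integer}
\Psi_n\Big(\sqrt{m(n-1)}\Big)=\frac{(n-m)!}{n!}\qquad\mbox{for all integers }1\leq m\leq n/25,
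\end{equation}
and an extremal event is that $m$ given points are fixed. By \eqref{eq:var} and the Cauchy--Schwarz inequality, $\Psi_n$ vanishes beyond $n-1$, so the result covers a fifth of the range of possible deviations. We show that it does not extend to the whole range.

\paragraph{}
The proof goes through a combinatorial problem: among sets of permutations of a given size, maximize the average number of points at which two elements agree. On the discrete cube, this is the average distance problem of Ahlswede and Katona; see \cite{Yu25,FH26} for recent progress. There, subcubes are optimal at some large densities, but Hamming balls take over at small ones. For permutations, it was studied by Kong, Xi, Qian and Ge \cite{KXQG20}, for sizes at least of order $(n-1)!$. We solve it for all sizes $b\,(n-m-1)!$ with $1\leq b\leq n-m$, $m\leq n/20$ and $n$ large.

Much more is known when \emph{every} pair is required to agree at $m$ points. Ellis, Friedgut and Pilpel \cite{EFP11} proved that such a set has at most $(n-m)!$ elements when $n$ is large in terms of $m$. This was extended to $m$ linear in $n$ in \cite{KLMS24} (see also \cite{Lin26}), and the problem is solved for all $m$ and large $n$ in \cite{KKLS26}. These theorems do not apply here, since two permutations with a large value of $Z_n$ need not agree anywhere.

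We do borrow from their methods. Our argument is an instance of Delsarte's linear programming bound \cite{Del73}, which Fu, Wei and Yeung \cite{FWY01} applied to average distances on the cube. The use of conjugacy classes with one or two long cycles, of a chosen parity, to prescribe eigenvalues comes from \cite{EFP11}. The alternating weights we put on them are in the spirit of Wilson \cite{Wil84}. The additional difficulty is that, for an average, the total weight of each class must be non-negative. It is overcome by a construction based on the Poisson distribution.

\paragraph{}
Section \ref{sct:main} contains the main results. The extremal arrays are described in Section \ref{sct:lower}. The matching upper bound and its consequence for Bernstein-type inequalities are given in Section \ref{sct:upper}. Section \ref{sct:test} returns to the independence test of \cite{Alb19}. All statements are proved in Section \ref{sct:proofs}, using the facts on characters gathered in Appendix \ref{sct:appchar}.

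\section{Cantelli-type inequalities for permuted sums}
\label{sct:main}

Throughout, $n\geq2$, $\Sn$ is the symmetric group, $P_n$ is the uniform distribution on $\Sn$, and $\|\cdot\|$ is the norm of $L^2(P_n)$. We write $(n)_k=n(n-1)\cdots(n-k+1)$, with $(n)_0=1$. For $0<x<n-1$, let $m(x)$ and $s(x)$ be the integer and fractional parts of $x^2/(n-1)$, and set
\begin{equation}
\label{eq:psi}
b(x)=\frac{n-m(x)}{1+(n-m(x)-1)s(x)},\qquad
\psi_n(x)=\frac{b(x)}{(n)_{m(x)+1}},\qquad
\psi_n^-(x)=\frac{\lfloor b(x)\rfloor}{(n)_{m(x)+1}}.
\end{equation}
Since $b(x)>1$, one always has $\psi_n(x)/2<\psi_n^-(x)\leq\psi_n(x)$. The function $\psi_n$ is continuous and decreasing. It equals $1/(1+x^2)$ for $x\leq\sqrt{n-1}$, and $1/(n)_m$ at $x=\sqrt{m(n-1)}$.

\subsection{Lower bounds from a family of non-negative arrays}
\label{sct:lower}

For integers $0\leq m\leq n-2$ and $1\leq b\leq n-m$, let
$$A_{m,b}=\big\{\pi\in\Sn\ ;\ \pi(i)=i\mbox{ for all }i\leq m,\mbox{ and }\pi(m+1)\leq m+b\big\},$$
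so that $P_n(A_{m,b})=b/(n)_{m+1}$. Define
$$a^{m,b}_{i,j}=\PP\big(\Pi_n(i)=j\,\big|\,\Pi_n\in A_{m,b}\big)\qquad\mbox{and}\qquad w_{m,b}=m+\frac{n-m-b}{b\,(n-m-1)}.$$

\begin{prop}
\label{prop:lower}
The permuted sum of the array $a^{m,b}$ has variance $w_{m,b}/(n-1)$, and satisfies $Z_n-\E[Z_n]=w_{m,b}$ on $A_{m,b}$. As a consequence, for all $n\geq2$ and $0<x<n-1$,
$$\Psi_n(x)\geq\psi_n^-(x).$$
\end{prop}

\subsection{A matching upper bound in the general case}
\label{sct:upper}

For a function $f$ on $\Sn$, denote by $f_1$ its orthogonal projection on the linear space of centered permuted sums. The core of this work is the following inequality.

\begin{prop}
\label{prop:key}
There is a universal constant $n_0\geq20$ with the following property. For all $n\geq n_0$, all integers $0\leq m\leq n/20$ and all $f:\Sn\to[0,+\infty)$ with mean $1$,
\begin{equation}
\label{eq:key}
\frac{\|f_1\|^2}{n-1}\leq m+\frac1{n-m-1}\left(\frac{\|f\|^2}{(n)_m}-1\right).
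\end{equation}
\end{prop}

For $m=0$ this is Bessel's inequality. For $m\geq1$ it relies on the sign of $f$. Applied to indicator functions, it shows that the arrays of Section \ref{sct:lower} are the worst ones.

\begin{thm}
\label{thm:main}
Let $n\geq n_0$ and $0<x\leq n/5$. For every array of real numbers with $\Var(Z_n)>0$,
\begin{equation}
\label{eq:main}
\PP\Big(Z_n-\E[Z_n]\geq x\sqrt{\Var(Z_n)}\Big)\leq\frac{(n-m)!}{n!}\cdot\frac1{1+(n-m-1)s},
\end{equation}
where $m=m(x)$ and $s=s(x)$. Hence $\psi_n^-(x)\leq\Psi_n(x)\leq\psi_n(x)$. In particular, equality is attained in \eqref{eq:main} whenever $b(x)$ is an integer.
\end{thm}

The extremal arrays are bounded, so they also limit the inequalities that involve the largest entry.

\begin{coro}
\label{coro:Bernstein}
Let $n\geq n_0$, and let $\sigma,M,t>0$ satisfy $t\leq n\sigma/5$ and $Mt\geq(n-1)\sigma^2$. The maximum of $\PP(Z_n-\E[Z_n]\geq t)$ over all arrays with entries in $[-M,M]$ and $\Var(Z_n)=\sigma^2$ lies between $\psi_n^-(t/\sigma)$ and $\psi_n(t/\sigma)$. It equals $\psi_n(t/\sigma)$ when $b(t/\sigma)$ is an integer. The same holds for entries in $[0,M]$.
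\end{coro}

\emph{Comment:} In this regime, the corollary gives the best possible one-sided form of Theorem \ref{thm:Albert}, exactly on the grid and within a factor $2$ elsewhere, and this form does not involve $M$. Take for example $M=1$, $t=m$ and $\sigma^2=m/(n-1)$, for an integer $1\leq m\leq n/25$. The optimal bound is $1/(n)_m$, whereas that of Theorem \ref{thm:Albert} exceeds $e^{-m/256}$. Even Bennett's formula with the constants of the independent case would give $e^mn^{-mn/(n-1)}$, which is at least $2^m$ times too large for large $n$. No optimality is claimed when $Mt<(n-1)\sigma^2$, which includes the Gaussian regime.

\paragraph{}
The combinatorial form of Proposition \ref{prop:key} reads as follows.

\begin{coro}
\label{coro:agree}
Let $n\geq n_0$, and let $0\leq m\leq n/20$ and $1\leq b\leq n-m$ be integers. If $A\subset\Sn$ has at least $b\,(n-m-1)!$ elements, then two independent uniform elements of $A$ agree on average at no more than $1+w_{m,b}$ points. Equality holds for $A=A_{m,b}$.
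\end{coro}

Finally, some restriction on $x$ is needed in Theorem \ref{thm:main}.

\begin{prop}
\label{prop:fail}
If $n$ is a large enough multiple of $4$ and $x^2=(n-1)(3n/4-12)$, then $\Psi_n(x)>\psi_n(x)$.
\end{prop}

\emph{Comment:} The constant $1/5$ of Theorem \ref{thm:main} therefore cannot be raised to $\sqrt3/2$. We do not know its best value, and we have not computed $n_0$.

\section{Application to independence testing}
\label{sct:test}

\subsection{Statistical motivation}

We use the setting of \cite[Section 3]{Alb19}. One observes a sample $\X_n$ of $n\geq4$ independent pairs $(X_i^1,X_i^2)$ in $\mathcal X^2$ with common distribution $P$, and tests whether $P$ is the product of its marginals. For a measurable kernel $\varphi:\mathcal X^2\to\mathbb R$ and $\pi\in\Sn$, let
$$T^\pi=\frac1{n-1}\Big(\sum_{i=1}^n\varphi(X_i^1,X^2_{\pi(i)})-\frac1n\sum_{i,j=1}^n\varphi(X_i^1,X_j^2)\Big).$$
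The test statistic is $T=T^{\id}$. The critical value $q_{1-\alpha}$ is the $(n!-\lfloor n!\alpha\rfloor)$-th smallest of the $T^\pi$, and independence is rejected when $T>q_{1-\alpha}$. Note that for every real $y$,
\begin{equation}
\label{eq:quantile}
q_{1-\alpha}\geq y\quad\Longleftrightarrow\quad P_n(\pi\ ;\ T^\pi\geq y)>\alpha.
\end{equation}
Given the sample, $T^{\Pi_n}$ is a centered permuted sum. Denote by $V^*$ its conditional variance. Let also $\rho^2=\E_P[\varphi^2]+\E_{\indep}[\varphi^2]$, assumed finite, where $\E_{\indep}$ refers to the product of the marginals of $P$.

Hoeffding's bound is $q_{1-\alpha}\leq\sqrt{V^*(1-\alpha)/\alpha}$. From it, Albert \cite[Section 3.2]{Alb19} deduces that the second kind error rate is at most $\beta$ provided that
\begin{equation}
\label{eq:cond1}
\E[T]\geq\frac{4\sqrt2\,\rho}{\sqrt{n\alpha\beta}}.
\end{equation}
From the Bernstein-type inequality, she obtains in \cite[Section 3.3]{Alb19} another sufficient condition, with universal constants $C$ and $c_0$:
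\begin{equation}
\label{eq:cond2}
\E[T]\geq C\left\{\rho\sqrt{\frac{1+\ln(c_0/\alpha)}{n\beta}}+\frac{\|\varphi\|_\infty}{n}\ln\frac{c_0}{\alpha}\right\}.
\end{equation}
We examine in turn how far Hoeffding's bound and Condition \eqref{eq:cond1} can be improved.

\subsection{Control of the critical value by the conditional variance}

\begin{prop}
\label{prop:crit}
Let $n\geq n_0$, let $0\leq m\leq n/20$ be an integer, and let $1/(n)_{m+1}\leq\alpha<1/(n)_m$. For every kernel and every sample,
$$q_{1-\alpha}\leq x_\alpha\sqrt{V^*},\qquad\mbox{where}\quad x_\alpha^2=(n-1)\left[m+\frac1{n-m-1}\left(\frac1{\alpha\,(n)_m}-1\right)\right].$$
Conversely, if $\alpha\,(n)_{m+1}$ is an integer, there are a kernel and a sample such that $V^*>0$ and $q_{1-\alpha'}\geq x_\alpha\sqrt{V^*}$ for all $0<\alpha'<\alpha$.
\end{prop}

For $\alpha\geq1/n$, the factor $x_\alpha$ is Hoeffding's. Below $1/n$ its growth slows down abruptly. For $\alpha=n^{-k}$ with $k$ a fixed positive integer, it is equivalent to $\sqrt{kn}$ as $n\to\infty$, instead of $n^{k/2}$.

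\subsection{Why the supremum norm cannot be removed}

The gain of Proposition \ref{prop:crit} occurs at levels too small to improve \eqref{eq:cond1}. Indeed, one always has $\E[T]=\E_P[\varphi]-\E_{\indep}[\varphi]\leq\sqrt2\,\rho$, so that \eqref{eq:cond1} is informative only when $n\alpha\beta$ is large. The next example shows that this limitation belongs to the test itself.

\begin{prop}
\label{prop:power}
Let $n\geq4$, $0<\alpha\leq1/4$ and $0<\beta<1/8$. There are a bounded kernel $\varphi$ on $[0,1]^2$ and an alternative $P$ such that
$$\E[T]\geq\frac\rho4\,\min\left\{1,\frac1{\sqrt{n\alpha\beta}}\right\},$$
and yet the second kind error rate of the test of level $\alpha$ is larger than $\beta$.
\end{prop}

Hence, for this test and in terms of $\rho$ alone, \eqref{eq:cond1} is optimal up to a universal constant, jointly in $n$, $\alpha$ and $\beta$. Taking $\alpha=1/n$ with $\beta$ fixed also shows that the term in $\|\varphi\|_\infty$ cannot be deleted from \eqref{eq:cond2}.

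\section{Proofs}
\label{sct:proofs}

\subsection{Proof of Proposition \ref{prop:lower}}

Let $N=n-m-1$, $J=\{m+1,\dots,m+b\}$ and $a=a^{m,b}$. The non-zero entries of $a$ are among the following:
$$a_{i,i}=1\quad(i\leq m),\qquad a_{m+1,j}=\frac1b\quad(j\in J),\qquad
a_{i,j}=\begin{cases}\frac{b-1}{bN}&(i>m+1,\ j\in J),\\[2pt] \frac1N&(i>m+1,\ j>m+b).\end{cases}$$
On $A_{m,b}$, the last $N$ rows are matched with $b-1$ columns of $J$ and with all the columns $j>m+b$. Therefore, on this set,
$$Z_n=m+\frac1b+\frac{(b-1)^2}{bN}+\frac{n-m-b}N=1+w_{m,b}.$$
By the definition of $a$, it follows that
\begin{equation}
\label{eq:norma}
\sum_{i,j}a_{i,j}^2=\E[Z_n\,|\,\Pi_n\in A_{m,b}]=1+w_{m,b}.
\end{equation}
As $a$ is doubly stochastic, $\E[Z_n]=1$ and $d_{i,j}=a_{i,j}-1/n$. So $\sum_{i,j}d_{i,j}^2=w_{m,b}$, and \eqref{eq:var} gives the variance.

Now take $m=m(x)$ and $b=\lfloor b(x)\rfloor$. The expression $w_{m,b}$ decreases with $b$, and equals $x^2/(n-1)$ at the real value $b(x)$. Thus $w_{m,b}\geq x^2/(n-1)>0$. On $A_{m,b}$, the standardized sum equals $\sqrt{(n-1)w_{m,b}}\geq x$, and $P_n(A_{m,b})=\psi_n^-(x)$. \qed

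\subsection{Proof of Proposition \ref{prop:key}}

The case $m=0$ is the inequality $\|f_1\|^2\leq\|f\|^2-1$. Assume from now on that $1\leq m\leq n/20$ and that $n$ is large. All $o(\cdot)$ estimates are uniform in $m$ and in the partitions involved. Facts (F1) to (F5) and Lemma \ref{lm:dim} are stated in Appendix \ref{sct:appchar}.

A partition of $n$ is written $\lambda=(n-l,\mu)$, where $\mu$ is a partition of $l$, and $l$ is called its \emph{level}. For a signed measure $\nu$ on $\Sn$ that is \emph{central}, that is, invariant under conjugation, set
$$\widehat\nu(\lambda)=\frac1{\dim\lambda}\int\chi_\lambda\,d\nu,$$
where $\chi_\lambda$ is the irreducible character. Let $F(\pi)$ be the number of fixed points of $\pi$, and define
$$N=n-m-1,\qquad\tau=m+1-\frac1N,\qquad\gamma=\frac1{N\,(n)_m},\qquad K=(\tau-F)P_n+\gamma\,\delta_{\id}.$$

\paragraph{Sketch of proof.}
Since $F=\chi_{(n)}+\chi_{(n-1,1)}$, the coefficient $\widehat K(\lambda)$ equals $\gamma+\tau-1$ at level $0$, $\gamma-1/(n-1)$ at level $1$, and $\gamma$ at all other levels. Suppose that a central measure $h$ satisfies
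\begin{equation}
\label{eq:goal}
h\geq0\qquad\mbox{and}\qquad\widehat h(\lambda)\leq\widehat K(\lambda)\quad\mbox{for all }\lambda.
\end{equation}
Then (F1) gives, for $f\geq0$ with mean $1$,
$$0\leq\sum_\lambda\widehat h(\lambda)\|f_\lambda\|^2\leq\sum_\lambda\widehat K(\lambda)\|f_\lambda\|^2=\tau-1-\frac{\|f_1\|^2}{n-1}+\gamma\|f\|^2,$$
which is \eqref{eq:key}. So it is enough to construct $h$.

Because the sets $A_{m,b}$ give equality, no error is allowed at the levels $l\leq m+1$. We take $h=h_1+h_2+h_3$, each term being supported on $\{F<m\}$. The main term $h_1$ is non-negative, and imitates $(\tau-F)P_n$ as if the cycle counts were independent Poisson variables. The term $h_2$ imitates $\gamma\delta_{\id}$. The term $h_3$ removes the very small error of the Poisson approximation. The first three steps construct these measures and check that $h\geq0$. The last two bound $\widehat h$ at the levels $l\geq m+2$.

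\paragraph{First step: the Poisson term.}
For integers $j\geq0$, let
$$\eta(j)=e\sum_{i=0}^{m-1-j}\frac{(-1)^i}{i!}\Big(m-j-i-\frac1N\Big),$$
so that $\eta(j)=0$ for $j\geq m$, and set $h_1=\eta(F)P_n$. The terms of the sum alternate in sign and decrease in absolute value. The sum is thus at most its first term. It equals $1-1/N$ if $j=m-1$, and it is at least the sum of its first two terms, namely $1$, if $j<m-1$. Hence
\begin{equation}
\label{eq:eta}
2\leq\eta(j)\leq em\qquad(0\leq j<m).
\end{equation}

Let $Y$ be a Poisson variable with mean $1$. For an integer $0\leq r<m$,
$$\E[\eta(Y+r)]=\sum_{y+i\leq m-1-r}\frac{(-1)^i}{y!\,i!}\Big(m-r-y-i-\frac1N\Big)=m-r-\frac1N,$$
because the terms with a given positive value of $y+i$ cancel. Therefore $Q(j)=\eta(j)+j-\tau$ satisfies
\begin{equation}
\label{eq:Q}
\E[Q(Y+r)]=\begin{cases}0&\mbox{if }0\leq r<m,\\ r-m+1/N&\mbox{if }r\geq m.\end{cases}
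\end{equation}

Write Newton's expansion $Q(j)=\sum_{k\geq0}Q_k\binom jk$, where $Q_k=\Delta^kQ(0)$ and $\Delta$ is the forward difference. By \eqref{eq:eta}, $|Q(j)|\leq j+5m$, so $|Q_k|\leq2^k(k+5m)$. In particular, all the series below converge absolutely. Errors will be measured by
$$\varepsilon=e\sum_{k>2n/5}\frac{2^k|Q_k|}{k!}\leq C^n\,n^{-2n/5},$$
with $C$ a universal constant. Since $m\leq n/20$ and $\gamma\geq n^{-m-1}$,
\begin{equation}
\label{eq:eps}
4^{m+1}n^{m+2}\varepsilon=o(1),\qquad\mbox{and so}\qquad4^{m+1}\varepsilon=o(\gamma).
\end{equation}

\paragraph{Second step: imitation of the Dirac mass.}
For $0\leq j<m$, consider two conjugacy classes with $j$ fixed points. In the first, the other points form one cycle. In the second, they form two cycles of lengths $\lfloor(n-j)/2\rfloor$ and $\lceil(n-j)/2\rceil$. Exactly one of these classes consists of odd permutations. Let $U_j$ be the uniform distribution on it. Its non-trivial cycles are longer than $2n/5$. Set
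$$h_2=\gamma\sum_{j=0}^{m-1}L_jU_j,\qquad\mbox{where}\quad L_j=\prod_{0\leq i<m,\ i\neq j}\frac{n-i}{j-i}.$$
By Lagrange interpolation for $i<m$, and trivially for $i\geq m$,
\begin{equation}
\label{eq:Lagrange}
\sum_{j=0}^{m-1}L_j\binom ji=\binom ni\ind_{i<m}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:Lsize}
|L_j|=\frac{(n)_m}{(n-j)\,j!\,(m-1-j)!},\qquad\mbox{so that}\qquad\sum_{j=0}^{m-1}|L_j|\leq2^{m-1}\binom n{m-1}\leq2^m\binom nm.
\end{equation}
By (F2), the density of $U_j$ with respect to $P_n$ is at most $j!\,(n-j)^2/2$. The $U_j$ have disjoint supports, hence
\begin{equation}
\label{eq:dens2}
\left|\frac{dh_2}{dP_n}\right|\leq\max_{j<m}\frac{n-j}{2N\,(m-1-j)!}\leq1.
\end{equation}

\paragraph{Third step: exact matching of the low levels.}
Let $c_k(\pi)$ be the number of $k$-cycles of $\pi$. For a finitely supported sequence $\bu=(u_1,u_2,\dots)$ of non-negative integers, let
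$$|\bu|=\sum_kku_k,\qquad z_{\bu}=\prod_kk^{u_k}u_k!,\qquad B_{\bu}=\prod_k\binom{c_k}{u_k}.$$
For $|\bu|\leq m+1$, define $R_{\bu}=\int B_{\bu}\,d(K-h_1-h_2)$. We claim that
\begin{equation}
\label{eq:R}
R_{\bu}=0\quad\mbox{if }u_1\geq m,\qquad\mbox{and}\qquad|R_{\bu}|\leq\varepsilon\quad\mbox{if }u_1<m.
\end{equation}

If $u_1\geq m$, there is no room for a longer cycle, so $B_{\bu}=\binom Fi$ with $i\in\{m,m+1\}$. This function vanishes on the supports of $h_1$ and $h_2$. From $F\binom Fi=(i+1)\binom F{i+1}+i\binom Fi$ and (F2),
$$i!\,R_{\bu}=\tau-i-1+\gamma\,(n)_i.$$
This is $-1/N+1/N=0$ for $i=m$, and $-1-1/N+(N+1)/N=0$ for $i=m+1$.

If $u_1<m$, then $\int B_{\bu}\,dh_2=\gamma B_{\bu}(\id)$. Indeed, both sides vanish if $u_k>0$ for some $k\geq2$, and otherwise this is \eqref{eq:Lagrange}. Hence
$$-R_{\bu}=\int Q(F)B_{\bu}\,dP_n=\sum_{k\geq0}Q_k\int\binom FkB_{\bu}\,dP_n.$$
Replace the cycle counts $c_1,c_2,\dots$ by independent Poisson variables with means $1,1/2,\dots$. The middle expression becomes $\E[Q(Y+u_1)]/z_{\bu}$, which is zero by \eqref{eq:Q}. It remains to bound the effect of this replacement on each integral of the last sum.

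The polynomial $\binom FkB_{\bu}$ is a combination, with non-negative coefficients, of polynomials $B_{\bv}$ with $|\bv|\leq k+m+1$. The Poisson expectation of $B_{\bv}$ is always $1/z_{\bv}$. So by (F2), the integral is unchanged when $k\leq2n/5$. For larger $k$, it lies between $0$ and its Poisson counterpart, which is at most
$$\E\left[\binom Yk\binom Y{u_1}\right]\leq\E\left[\binom Yk2^Y\right]=\frac{e\,2^k}{k!}.$$
This proves \eqref{eq:R}.

For $|\bv|\leq m+1$, let $U'_{\bv}$ be the uniform distribution on the permutations made of $v_k$ cycles of length $k$ for each $k\leq m+1$, and of one cycle of length $n-|\bv|>m+1$. Set
$$h_3=\sum_{|\bv|\leq m+1}\omega_{\bv}U'_{\bv},\qquad\mbox{where}\quad\omega_{\bv}=\sum_{|\bu|\leq m+1}R_{\bu}\prod_k(-1)^{u_k-v_k}\binom{u_k}{v_k}.$$
Since $\int B_{\bu}\,dU'_{\bv}=\prod_k\binom{v_k}{u_k}$, binomial inversion gives $\int B_{\bu}\,dh_3=R_{\bu}$ for all $|\bu|\leq m+1$. By (F4), the characters of level at most $m+1$ are combinations of these $B_{\bu}$. Therefore $h=h_1+h_2+h_3$ satisfies
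\begin{equation}
\label{eq:low}
\widehat h(\lambda)=\widehat K(\lambda)\qquad\mbox{at all levels }l\leq m+1.
\end{equation}

By \eqref{eq:R}, $\omega_{\bv}=0$ when $v_1\geq m$, so $h_3$ is supported on $\{F<m\}$. There are at most $2^{m+1}$ sequences $\bu$ with $|\bu|\leq m+1$, and each contributes at most $2^{m+1}\varepsilon$ to $\sum_{\bv}|\omega_{\bv}|$. Hence, for every $\lambda$,
\begin{equation}
\label{eq:h3}
|\widehat h_3(\lambda)|\leq\sum_{\bv}|\omega_{\bv}|\leq4^{m+1}\varepsilon=o(\gamma).
\end{equation}
The density of $U'_{\bv}$ is at most $nz_{\bv}\leq n\,(m+1)!\leq n^{m+2}$. So $|dh_3/dP_n|\leq1$ by \eqref{eq:eps}. Together with \eqref{eq:eta} and \eqref{eq:dens2}, this shows that $h\geq0$.

\paragraph{Fourth step: high levels of $h_1$.}
Let $\lambda=(n-l,\mu)$ with $l\geq m+2$. Then $\chi_\lambda$ is orthogonal to $F-\tau$, and (F3) gives
\begin{equation}
\label{eq:h1}
\widehat h_1(\lambda)=\frac1{\dim\lambda}\int Q(F)\chi_\lambda\,dP_n=\sum_{k=l}^n\frac{Q_k}{k!}\,\frac{\dim(\lambda/(n-k))}{\dim\lambda}.
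\end{equation}
If $l>2n/5$, then $|\widehat h_1(\lambda)|\leq\varepsilon$ by Lemma \ref{lm:dim}(ii).

Assume that $l\leq2n/5$. In \eqref{eq:h1}, replace $\dim(\lambda/(n-k))$ by $\binom kl\dim\mu$ and extend the sum to all $k\geq l$. By Lemma \ref{lm:dim}(ii), only the terms with $k>n-l$ change. As $\dim\mu\leq\dim\lambda$, each changes by at most $2^k|Q_k|/k!$. Thus
$$\left|\widehat h_1(\lambda)-\frac{\dim\mu}{l!\,\dim\lambda}\,\kappa_l\right|\leq\varepsilon,\qquad\mbox{where}\quad\kappa_l=\sum_{i\geq0}\frac{Q_{l+i}}{i!}=\E[\Delta^lQ(Y)].$$
The last equality holds because $\E\big[\binom Yi\big]=1/i!$. We compute $\kappa_l$ from \eqref{eq:Q}. Writing $r-m=\sum_{k>m}\ind_{r\geq k}$ for $r\geq m$, and using repeatedly the identity $\sum_{r=k}^l(-1)^{l-r}\binom lr=(-1)^{l-k}\binom{l-1}{k-1}$, one obtains
$$\kappa_l=\sum_{r=m}^l(-1)^{l-r}\binom lr\Big(r-m+\frac1N\Big)=(-1)^{l-m-1}\left[\binom{l-2}{m-1}-\frac1N\binom{l-1}{m-1}\right].$$
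The ratio of the second binomial coefficient to the first is $(l-1)/(l-m)\leq m\leq N$. Hence $|\kappa_l|\leq\binom{l-2}{m-1}\leq m^{l-m-1}$. Moreover $(n)_l\geq(n)_m\,N\,(3n/5)^{l-m-1}$. By Lemma \ref{lm:dim}(i), and since $l-m-1\geq1$,
$$\frac{\dim\mu}{l!\,\dim\lambda}\,|\kappa_l|\leq\frac{3\,m^{l-m-1}}{(n)_l}\leq3\gamma\Big(\frac{5m}{3n}\Big)^{l-m-1}\leq\frac\gamma4.$$
So at all levels $l\geq m+2$,
\begin{equation}
\label{eq:h1bound}
|\widehat h_1(\lambda)|\leq\gamma/4+\varepsilon.
\end{equation}

\paragraph{Fifth step: high levels of $h_2$.}
Let us show that
\begin{equation}
\label{eq:h2bound}
\widehat h_2(\lambda)\leq\gamma/6\qquad\mbox{at all levels }l\geq m.
\end{equation}
Denote by $\lambda'$ the conjugate partition.

\begin{description}
\item[1st case:] $\lambda$ has level $l\leq2n/5$. For a permutation in the support of $U_j$, an invariant set of size at most $l$ contains only fixed points. By (F4), the value of $\chi_\lambda$ on this support is
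$$\sum_{i=0}^l(-1)^{l-i}\dim\big(\mu/(1^{l-i})\big)\binom ji,$$
and the same expression with $j=n$ equals $\dim\lambda$. If $l<m$, then \eqref{eq:Lagrange} gives $\widehat h_2(\lambda)=\gamma$, which will be used in the next case. If $l\geq m$, then \eqref{eq:Lagrange}, the bound $\dim(\mu/(1^{l-i}))\leq\dim\mu$ and Lemma \ref{lm:dim}(i) give
$$|\widehat h_2(\lambda)|\leq3\gamma\binom nl^{-1}\sum_{i<m}\binom ni\leq3\gamma\sum_{k\geq1}19^{-k}=\frac\gamma6.$$
Here we used $\binom nl\geq\binom nm$, and $\binom n{i-1}\leq\frac1{19}\binom ni$ for $1\leq i\leq m$.

\item[2nd case:] $\lambda'$ has level at most $2n/5$. Since $h_2$ is supported on odd permutations, $\widehat h_2(\lambda)=-\widehat h_2(\lambda')$ by (F5). By the first case, this is either $-\gamma$ or at most $\gamma/6$ in absolute value.

\item[3rd case:] $\lambda_1<3n/5$ and $\lambda_1'<3n/5$. The binary entropy of $1/20$ is less than $0.29$, so $\binom nm\leq2^{0.29n}$. By \eqref{eq:Lsize} and Lemma \ref{lm:dim}(iii),
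$$|\widehat h_2(\lambda)|\leq\gamma\,2^m\binom nm\,n^2\,2^{m-2n/5}\leq\gamma\,n^2\,2^{-n/100}=o(\gamma).$$
\end{description}

Finally, \eqref{eq:h3}, \eqref{eq:h1bound} and \eqref{eq:h2bound} show that, at all levels $l\geq m+2$ and for $n$ large,
$$\widehat h(\lambda)\leq\Big(\frac14+\frac16+o(1)\Big)\gamma\leq\gamma=\widehat K(\lambda).$$
With \eqref{eq:low} and $h\geq0$, this establishes \eqref{eq:goal}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $\sigma^2=\Var(Z_n)>0$ and $x>0$. Let $A$ be the set of permutations for which $Z_n-\E[Z_n]\geq x\sigma$, and assume that $p=P_n(A)>0$. The function $f=\ind_A/p$ has mean $1$ and $\|f\|^2=1/p$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:CS}
x\sigma\leq\langle f,Z_n-\E[Z_n]\rangle=\langle f_1,Z_n-\E[Z_n]\rangle\leq\sigma\|f_1\|.
\end{equation}
So Proposition \ref{prop:key} gives, for every integer $0\leq m\leq n/20$,
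\begin{equation}
\label{eq:xp}
\frac{x^2}{n-1}\leq m+\frac1{n-m-1}\left(\frac1{p\,(n)_m}-1\right).
\end{equation}
If $x\leq n/5$, then $m(x)\leq n^2/(25(n-1))\leq n/20$. With $m=m(x)$, inequality \eqref{eq:xp} rearranges to \eqref{eq:main}. The lower bound is Proposition \ref{prop:lower}. \qed

\subsection{Proof of Corollaries \ref{coro:Bernstein} and \ref{coro:agree}}

The upper bound of Corollary \ref{coro:Bernstein} is Theorem \ref{thm:main} with $x=t/\sigma$. For the lower bound, take $m=m(x)$ and $b=\lfloor b(x)\rfloor$, and multiply $a^{m,b}$ by $\sigma\sqrt{(n-1)/w_{m,b}}$. The variance becomes $\sigma^2$. Since $w_{m,b}\geq x^2/(n-1)$, the deviation on $A_{m,b}$ is at least $t$, and the entries lie between $0$ and $(n-1)\sigma/x=(n-1)\sigma^2/t\leq M$.

For Corollary \ref{coro:agree}, let $f=\ind_A/P_n(A)$. The permutations $\pi$ and $g\pi$ agree at $F(g)$ points. Hence, by (F1) applied to the measure $FP_n$, the average number of agreements is
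\begin{equation}
\label{eq:agree}
\sum_{i,j}\PP\big(\Pi_n(i)=j\,\big|\,\Pi_n\in A\big)^2=1+\frac{\|f_1\|^2}{n-1}.
\end{equation}
As $\|f\|^2\leq(n)_{m+1}/b$, Proposition \ref{prop:key} bounds it by $1+w_{m,b}$. The equality case is \eqref{eq:norma}. \qed

\subsection{Proof of Proposition \ref{prop:fail}}

Let $n=4k$ and consider the array $a^{3k,k}$. It is block diagonal, with an identity block of size $3k$ and a block of size $k$ whose entries all equal $1/k$. Its permuted sum has mean $1$ and variance $3k/(n-1)$.

Let $G$ be the set of permutations that move exactly six of the first $3k$ points. Such a permutation sends at least $k-6$ of the last $k$ points to the last $k$ points. Thus $Z_n-1\geq3k-6-6/k$ on $G$. Since
$$\Big(3k-6-\frac6k\Big)^2=3k(3k-12)+\frac{72}k+\frac{36}{k^2},$$
the standardized sum is at least $x$ on $G$.

To count $G$, choose the six points, then permute them together with the last $k$ points in such a way that none of the six is fixed. A union bound gives $|G|\geq\binom{3k}6(k+6)!\,\big(1-\frac6{k+6}\big)$. On the other hand, $\psi_n(x)=(k+12)!/n!$. Therefore
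$$\liminf_{k\to\infty}\frac{\Psi_n(x)}{\psi_n(x)}\geq\frac{3^6}{6!}=\frac{729}{720}>1.\qquad\qed$$

\subsection{Proof of Proposition \ref{prop:crit}}

One may assume that $q_{1-\alpha}>0$, which forces $V^*>0$. By \eqref{eq:quantile}, the event $\{T^{\Pi_n}\geq q_{1-\alpha}\}$ has conditional probability $p>\alpha$. Inequality \eqref{eq:xp} with $x=q_{1-\alpha}/\sqrt{V^*}$ then gives $x\leq x_\alpha$.

Conversely, if $b=\alpha\,(n)_{m+1}$ is an integer, then $1\leq b<n-m$ and $x_\alpha^2=(n-1)w_{m,b}>0$. Take $\mathcal X=\{1,\dots,n\}$, the sample $X_i^1=X_i^2=i$, and $\varphi(i,j)=a^{m,b}_{i,j}$. By Proposition \ref{prop:lower}, $T^\pi=x_\alpha\sqrt{V^*}$ on $A_{m,b}$, a set of probability $\alpha>\alpha'$. One concludes with \eqref{eq:quantile}. \qed

\subsection{Proof of Proposition \ref{prop:power}}

Let $u=4\beta<1/2$ and $v=(n\alpha+1)/(n-1)\leq2/3$. Choose disjoint intervals $I$ and $J$ in $[0,1]$, of lengths $u/n$ and $v$. Let $P$ be the distribution of $(\xi,\xi)$ with $\xi$ uniform on $[0,1]$, and set
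$$\varphi(y,z)=\ind_{y=z}+n\,\ind_I(y)\ind_J(z).$$
Then $\E_P[\varphi]=\E_P[\varphi^2]=1$, $\E_{\indep}[\varphi]=uv$ and $\E_{\indep}[\varphi^2]=nuv$. Hence
$$\E[T]=1-uv\geq\frac23\qquad\mbox{and}\qquad\rho^2\leq1+\frac{16}3(n\alpha\beta+\beta)\leq7\max\{1,n\alpha\beta\}.$$
As $2/(3\sqrt7)>1/4$, the announced lower bound on $\E[T]$ holds.

Write the sample as $(\xi_i,\xi_i)_{1\leq i\leq n}$. The probability that exactly one $\xi_i$ falls in $I$ is $u(1-u/n)^{n-1}\geq u(1-u)>2\beta$. Given this event, the number of observations in $J$ is binomial with mean at least $(n-1)v=n\alpha+1$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ \cite{KB80}. So, with probability larger than $\beta$, some $\xi_{i_0}$ lies in $I$ and more than $n\alpha$ observations lie in $J$.

In that case, the permutations $\pi$ such that $\xi_{\pi(i_0)}\in J$ form a proportion larger than $\alpha$ of $\Sn$. Each of them satisfies
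$$\sum_{i=1}^n\varphi(\xi_i,\xi_{\pi(i)})\geq n=\sum_{i=1}^n\varphi(\xi_i,\xi_i),$$
that is, $T^\pi\geq T$. By \eqref{eq:quantile}, $q_{1-\alpha}\geq T$ and the test does not reject. \qed

\appendix

\section{Characters of the symmetric group}
\label{sct:appchar}

\subsection{Classical facts}

The following results can be found in \cite[Chapter I]{Mac95} and \cite{Sag01}. We denote by $\dim(\lambda/\nu)$ the number of standard tableaux of skew shape $\lambda/\nu$, and by $\chi_{\lambda/\nu}$ the corresponding character. Both are zero unless $\nu\subset\lambda$.

\begin{enumerate}[(F1)]
\item Let $f=\sum_\lambda f_\lambda$ be the orthogonal decomposition of a real function on $\Sn$ into isotypic components. For every central signed measure $h$,
$$\sum_{g\in\Sn}h(\{g\})\,\E[f(\Pi_n)f(g\Pi_n)]=\sum_\lambda\widehat h(\lambda)\|f_\lambda\|^2.$$
The component of $(n)$ consists of the constants, and that of $(n-1,1)$ of the centered permuted sums. In particular $f_1=f_{(n-1,1)}$.

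\item (Cauchy's formula.) The integral $\int B_{\bu}\,dP_n$ equals $1/z_{\bu}$ if $|\bu|\leq n$, and $0$ otherwise. For $|\bu|=n$, it is the probability of the conjugacy class with cycle counts $\bu$.

\item (Young's rule.) For $0\leq k\leq n$, the function $(F)_k$ is the character of the action of $\Sn$ on $k$-tuples of distinct points, and $\int(F)_k\,\chi_\lambda\,dP_n=\dim(\lambda/(n-k))$.

\item (Jacobi--Trudi formula, expanded along its first row.) For $\lambda=(n-l,\mu)$,
$$\chi_\lambda(g)=\sum_{i=0}^l(-1)^{l-i}\sum_{S\,:\,|S|=i,\ g(S)=S}\chi_{\mu/(1^{l-i})}(g|_S).$$
Grouping the sets $S$ according to the cycle counts of $g|_S$ shows that $\chi_\lambda$ is a linear combination of the $B_{\bu}$ with $|\bu|\leq l$.

\item (Murnaghan--Nakayama rule.) If $g$ consists of a $k$-cycle and of a permutation $g'$ of the other points, then $\chi_\lambda(g)=\sum_\nu\pm\chi_\nu(g')$. The sum runs over the partitions $\nu$ obtained by removing a rim hook of length $k$ from $\lambda$, of which there are at most $n$. Moreover, $\chi_{\lambda'}=\operatorname{sgn}\cdot\chi_\lambda$.
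\end{enumerate}

\subsection{Three elementary estimates}

\begin{lm}
\label{lm:dim}
Let $\lambda=(n-l,\mu)$ be a partition of $n\geq10$.
\begin{enumerate}[(i)]
\item If $l\leq2n/5$, then $\dim\lambda\geq\frac13\binom nl\dim\mu$.
\item For $l\leq k\leq n$, the number $\dim(\lambda/(n-k))$ is at most $\dim\lambda$ and at most $\binom kl\dim\mu$. It equals the latter if $k\leq n-l$.
\item If $\lambda_1\leq3n/5$ and $\lambda'_1\leq3n/5$, and if $g$ has $j$ fixed points and at most two other cycles, then $|\chi_\lambda(g)|\leq n^2\,2^{j-2n/5}\dim\lambda$.
\end{enumerate}
\end{lm}

\begin{proof}
(i) There are $\binom nl\frac{n-2l+1}{n-l+1}\geq\frac13\binom nl$ standard tableaux of shape $(n-l,l)$. Given one of them and a standard tableau of shape $\mu$, rearrange the second row of the former into the shape $\mu$, in the order prescribed by the latter. The $c$-th entry of the new second row is at least the $c$-th entry of the old one. So the result is a standard tableau of shape $\lambda$, and it determines both initial tableaux.

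(ii) Filling $\nu$ first and $\lambda/\nu$ afterwards shows that
\begin{equation}
\label{eq:super}
\dim\lambda\geq\dim\nu\cdot\dim(\lambda/\nu)\qquad(\nu\subset\lambda),
\end{equation}
which gives the first bound. A standard tableau of shape $\lambda/(n-k)$ is determined by the set of the $l$ labels placed below the first row, and by their relative order, which is a standard tableau of shape $\mu$. If $n-k\geq l$, the first row of the skew shape shares no column with the others, so all choices are allowed.

(iii) By (F5), $\chi_\lambda(g)$ is a sum of at most $n^2$ terms $\pm\dim\nu$, where $\nu\subset\lambda$ has $j$ cells. In view of \eqref{eq:super}, it suffices to prove that $\dim(\lambda/\nu)\geq2^{2n/5-j}$.

Group the cells $(r,c)$ of $\lambda$ according to the value of $r+c-1$. This value is at most $3n/5$ in the first row and in the first column. For the other cells, $rc\leq n$ and $(r-2)(c-2)\geq0$ give $r+c-1\leq n/2+1\leq3n/5$. So there are at most $3n/5$ groups. Filling $\lambda/\nu$ group after group, in any order within each group, always produces a standard tableau. Since $k!\geq2^{k-1}$, this yields at least $2^{(n-j)-3n/5}$ tableaux.
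\end{proof}

\section{A first bound ensuing from the permanent inequality}
\label{sct:appBC}

We derive \eqref{eq:fromBC} from Theorem \ref{thm:BC} by Chernoff's method. This bound is used only for comparison.

Let $A$ be a non-empty event on which a standardized permuted sum is at least $x>0$. Set $y_{i,j}=\PP(\Pi_n(i)=j\,|\,\Pi_n\in A)-1/n$ and $W=\sum_{i,j}y_{i,j}^2$. By \eqref{eq:CS} and \eqref{eq:agree}, $W\geq x^2/(n-1)$. The sum $S=\sum_iy_{i,\Pi_n(i)}$ has conditional mean $W$ on $A$.

Let $\theta=\ln n$. Since $y_{i,j}\leq1$, one has $e^{\theta y_{i,j}}\leq1+\theta y_{i,j}+ny_{i,j}^2$, and the rows of $y$ sum to zero. Jensen's inequality and Theorem \ref{thm:BC}, with its exponent $p$, therefore give
$$P_n(A)\,e^{\theta W/p}\leq\E\big[e^{\theta S/p}\big]\leq\prod_{i=1}^n\Big(1+\sum_{j=1}^ny_{i,j}^2\Big)^{1/p}\leq e^{W/p}.$$
Finally $1/p\geq1-1/\theta$, so $(\theta-1)/p\geq\theta-2$ and $P_n(A)\leq(e^2/n)^W$. For $n\geq8$, this implies \eqref{eq:fromBC}.

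\end{document}
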